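# Borel Separation, Convex Series and Exact Regularity Conditions for Lexicographic Duality in Fréchet Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that two nonempty subsets $A,B$ of a Fréchet space can be separated by a Borel hemispace if and only if no convergent series $\sum t_n(a_n-b_n)$, with $a_n\in A$, $b_n\in B$ and $t_n\ge 0$ not all zero, has sum zero. The separation is then performed by a well-ordered family of continuous linear functionals. Such families define a lexicographic dual problem. For an arbitrary problem with a Fréchet perturbation space we compute the value of this dual and characterize strong duality, and we show that no coupling whose sections are Borel, convex and concave does better. For proper evenly convex perturbation functions on Fréchet spaces, the closed subspace in the Attouch–Brezis condition may be replaced, for this dual, by any cs-closed cone. We also find the weakest sufficient condition on the set of feasible perturbations. Finally, the cs-closed hull of a convex set is shown to be the transfinite iterate of a relative evenly convex hull.

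*Keywords:* Evenly convex set, cs-closed set, hemispace, generalized conjugation, facial reduction, Fenchel duality

*2020 Mathematics Subject Classification:* 46A55, 52A07, 49N15, 90C25

## 1. Introduction

Let $X$ and $\Theta$ be separated locally convex spaces, and let $\Phi:X\times\Theta\to\overline{\mathbb R}$ be a perturbation function for the problem

$$(GP)\qquad \operatorname{Inf}\ \Phi(x,0)\quad\text{s.t. } x\in X.$$

Fenchel conjugation provides the dual problem

$$(GD)\qquad \operatorname{Sup}\ -\Phi^*(0,u^*)\quad\text{s.t. } u^*\in\Theta^*.$$

We write $v(\cdot)$ for optimal values. *Strong duality* means that the primal and dual values agree and the latter is attained. The usual regularity conditions that guarantee it can be found in [3] and [20].

Fajardo [5] studied these conditions when $\Phi$ is *evenly convex* (e-convex), that is, when its epigraph is an intersection of open halfspaces. The dual problem $(GD_c)$ of [5] uses the coupling of [15], which may take the value $+\infty$. A key observation in [5] is that e-convex sets contain the sums of their convex series. It yields strong duality under the following condition of Attouch–Brezis type [1]:

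(C4) $X$ and $\Theta$ are Fréchet spaces, $\Phi$ is proper and e-convex, and $\operatorname{cone}\operatorname{Pr}_\Theta(\operatorname{dom}\Phi)$ is a closed linear subspace.

However, $(GD_c)$ always has the same value as $(GD)$. Two questions therefore remain. How much of a duality gap can be closed by multipliers with infinite values? And which separation theorem lies behind the link between even convexity and convex series?

In finite dimensions the answers are known. Disjoint convex sets can always be separated lexicographically, and this leads to duality without regularity conditions ([8], [13], [14]). Facial reduction [2] is a form of the same idea. In general vector spaces, Zorn's lemma separates disjoint convex sets by a *hemispace*, a convex set with convex complement. Hemispaces are described by ordered families of possibly discontinuous functionals ([7], [11]). Recent extensions of Farkas' lemma use algebraic multipliers [10] or treat particular nonclosed cones [18]. We know of no earlier necessary and sufficient criterion for lexicographic separation by continuous functionals in infinite dimensions.

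Our main result, Theorem 3.5, says that in a Fréchet space convergent series are the only obstruction. For arbitrary nonempty sets $A$ and $B$, exactly one of the following holds:

- $\sum_n t_n(a_n-b_n)=0$ for some $a_n\in A$, $b_n\in B$ and $t_n\ge0$ not all zero;
- a well-ordered family of continuous functionals separates $A$ from $B$ lexicographically.

The second alternative is equivalent to separation by a Borel hemispace. No convexity, closedness, interiority or separability is assumed.

When $\Theta$ is a Fréchet space, this determines exactly what can be achieved with Borel multipliers on $\Theta$ that are both convex and concave (Theorem 5.1). The resulting dual problem closes gaps that $(GD_c)$ cannot close. It does not close all of them, and Example 6.4 has a gap that no such multiplier can reduce.

The tools are classical. We combine the successive approximation argument for convex series ([9], [12]) with a transfinite form of facial reduction, and we use arguments of Pettis [17] and Montgomery [16] for Borel sets. A related connection between countable mixtures and well-ordered lexicographic representations appears in Russell's work on complete preferences [19].

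Section 2 collects the notation and the known results we need. Section 3 contains the separation theorem and a description of the cs-closed hull. In Section 4 we introduce the dual problem and obtain its weakest interior point condition. Section 5 gives a necessary and sufficient closedness-type condition. Section 6 deals with Fenchel duality and compares the conditions.

## 2. Preliminaries

Throughout, $Z$ is a real Fréchet space whose topology is given by seminorms $q_1\le q_2\le\cdots$. For $S\subset Z$, $\operatorname{cone}S$ is the set of finite nonnegative combinations of elements of $S$. We denote by $\sigma(S)$ the set of sums of convergent series $\sum_n t_nz_n$ with $t_n\ge0$ and $z_n\in S$. The sum $\sum_n t_n$ may be infinite. Both sets are $\{0\}$ if $S$ is empty. We put

$$L(S):=\sigma(S)\cap(-\sigma(S)).$$

A series as above with $\sum_n t_n=1$ is a *convex series*. A set is *cs-closed* if it contains the sum of every convergent convex series of its elements, and a function is cs-closed if its epigraph is.

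E-convex sets [5, Prop. 3.1] and finite-dimensional convex sets [20, Prop. 1.2.1] are cs-closed. The property is preserved by intersections and by continuous affine preimages. A cs-closed cone $K\ni 0$ satisfies $\sigma(K)=K$, because $\sum k_n=\sum 2^{-n}(2^nk_n)$.

For a nonempty convex set $C$, let
$$\widehat C:=\{t(z,1)\mid t\ge0,\ z\in C\}\subset Z\times\mathbb R.$$
If $C$ is cs-closed, so is $\widehat C$. Indeed, if $\sum t_n(z_n,1)=(z,t)$ with $z_n\in C$, then either all $t_n$ vanish or $z/t$ is the sum of a convex series in $C$.

With a perturbation function $\Phi$ we associate

$$p(u):=\inf_{x\in X}\Phi(x,u),\qquad D:=\operatorname{dom}p=\operatorname{Pr}_\Theta(\operatorname{dom}\Phi),$$

so that $v(GP)=p(0)$. The next result is contained in [20, Th. 2.7.1]; see also [5, Prop. 4.5].

**Theorem 2.1.** *Let $X,\Theta$ be Fréchet spaces and let $\Phi$ be proper and cs-closed. If $p(0)\in\mathbb R$ and $\operatorname{cone}D=\Theta$, there is $u^*\in\Theta^*$ with $p\ge p(0)+u^*$.*

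To construct examples we use the following observation.

**Lemma 2.2.** *Let $C\subset Z$ be nonempty and cs-closed, and let $(g,\rho):Z\to\Theta\times\mathbb R$ be continuous and affine. There are a Fréchet space $X'$ and a proper lower semicontinuous (lsc) convex function $\Psi$ on $X'\times\Theta$ whose value function is*
$$u\mapsto\inf\{\rho(z)\mid z\in C,\ g(z)=u\}.$$

**Proof.** Let $X'$ be the Fréchet space of all $\lambda\in\mathbb R^C$ for which every norm $\sum_{z\in C}|\lambda_z|(1+q_n(z))$ is finite. The map $T\lambda:=\sum_z\lambda_z z$ is continuous, and $P:=\{\lambda\ge0\mid\sum_z\lambda_z=1\}$ is closed and convex. Since $C$ is cs-closed, $T(P)=C$. Set $\Psi(\lambda,u):=\rho(T\lambda)$ if $\lambda\in P$ and $g(T\lambda)=u$, and $\Psi(\lambda,u):=+\infty$ otherwise. □

**Definition 2.3.** A *flag* on $Z$ is a family $\Lambda=(z_\xi^*)_{\xi<\theta}$ in $Z^*$ indexed by an ordinal $\theta\ge0$, its *length*. Its kernel is $\ker\Lambda:=\bigcap_\xi\ker z^*_\xi$. We write $\Lambda z\prec0$ if $z\notin\ker\Lambda$ and the first nonzero number $\langle z,z_\xi^*\rangle$ is negative. We write $\Lambda z\preceq0$ if $\Lambda z\prec0$ or $z\in\ker\Lambda$, and $\Lambda z\succ0$ if $\Lambda(-z)\prec0$.

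A *lexicographic halfspace* is a set $\{z\mid\Lambda(z,1)\prec0\}$ or $\{z\mid\Lambda(z,1)\preceq0\}$, where $\Lambda$ is a flag on $Z\times\mathbb R$.

Open halfspaces correspond to flags of length one. A functional that vanishes on the common kernel of its predecessors can be deleted from a flag. In a separable space, countable flags therefore suffice.

**Definition 2.4.** A function $a:Z\to\overline{\mathbb R}$ is *extended affine* if both its epigraph and its hypograph are convex.

The epigraph and the strict epigraph of such a function are hemispaces.

## 3. Separation properties of convex series

**Lemma 3.1.** *Let $\Lambda=(z^*_\xi)_{\xi<\theta}$ be a flag on $Z$.*

(i) *If $z=\sum_n t_nz_n$ with $t_n\ge0$ and $\Lambda z_n\preceq0$, then $\Lambda z\preceq0$. Moreover, $z\in\ker\Lambda$ only if $t_nz_n\in\ker\Lambda$ for all $n$.*

(ii) *The set $\{z\mid\Lambda z\prec0\}$ is an $F_\sigma$.*

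*Consequently, every lexicographic halfspace is a cs-closed Borel hemispace.*

**Proof.** (i) If all the terms belong to $\ker\Lambda$, so does $z$. Otherwise let $\xi$ be the least index such that $z_\xi^*$ is nonzero on some term. The earlier functionals vanish at $z$, and $z^*_\xi$ is nonpositive on every term. Hence $\langle z,z_\xi^*\rangle<0$.

(ii) Fix a compatible metric $d$, put $L_\xi:=\bigcap_{\eta<\xi}\ker z^*_\eta$, and consider the closed sets
$$F_{\xi,n}:=\{z\in L_\xi\mid\langle z,z^*_\xi\rangle\le0,\ d(z,L_{\xi+1})\ge1/n\}.$$
For $\eta>\xi$ we have $F_{\eta,n}\subset L_{\xi+1}$. So for fixed $n$ these sets are at mutual distance at least $1/n$, and their union over $\xi$ is closed. The union over $\xi$ and $n$ is $\{z\mid\Lambda z\prec0\}$.

The last assertion follows by applying (i) and (ii) to a flag on $Z\times\mathbb R$ and to its opposite. □

**Lemma 3.2.** *Let $L$ be a closed subspace of $Z$ and $S\subset L$. If $\operatorname{cone}S$ is dense in $L$, then $\sigma(S)=L$.*

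**Proof.** We may assume $S\ne\emptyset$. Given $z\in L$, choose successively $b_k\in\operatorname{cone}S$ such that $s_k:=b_1+\dots+b_k$ satisfies $q_k(z-s_k)\le1/k$. Write $b_k$ as a finite sum $\sum_jt_{kj}z_{kj}$ with $t_{kj}\ge 0$ and $z_{kj}\in S$. Take a positive integer $N_k\ge k\sum_jt_{kj}q_k(z_{kj})$.

Form a series whose $k$-th block consists of $N_k$ repetitions of the list $(t_{kj}z_{kj}/N_k)_j$. A partial sum ending in this block differs from a point of the segment $[s_{k-1},s_k]$ by a vector $e$ with $q_k(e)\le1/k$. Hence the series converges to $z$. □

The next theorem identifies the subspace at which facial reduction stops.

**Theorem 3.3.** *Let $S$ be any subset of $Z$.*

(i) *$L(S)$ is a closed linear subspace, and $\operatorname{cone}(S\cap L(S))$ is dense in it.*

(ii) *Every flag with $\Lambda z\preceq0$ on $S$ satisfies $L(S)\subset\ker\Lambda$, and equality holds for at least one such flag.*

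**Proof.** The inclusion in (ii) follows from Lemma 3.1(i).

Put $L_0:=Z$. If $\operatorname{cone}(S\cap L_\xi)$ is not dense in the closed subspace $L_\xi$, the Hahn–Banach theorem gives $z^*_\xi\in Z^*$ that is nonpositive on $S\cap L_\xi$ and not identically zero on $L_\xi$. Set $L_{\xi+1}:=L_\xi\cap\ker z^*_\xi$, and take intersections at limit ordinals.

The subspaces decrease strictly, so the process stops at an ordinal $\theta$ for which $\operatorname{cone}(S\cap L_\theta)$ is dense in $L_\theta$. The resulting flag satisfies $\Lambda z\preceq0$ on $S$ and has kernel $L_\theta$. Thus $L(S)\subset L_\theta$. By Lemma 3.2, $L_\theta\subset\sigma(S)$, and therefore $L_\theta=L(S)$. □

**Proposition 3.4.** *A hemispace $H\subset Z$ that is Borel or cs-closed is a lexicographic halfspace.*

**Proof.** Let $M$ be a closed affine subspace meeting both $H$ and its complement. We claim that $M\cap H$ or $M\setminus H$ has nonempty interior in $M$.

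Suppose $H$ is Borel. One of these two convex sets, say $B$, is nonmeager in $M$. By the Baire property it is comeager in a relative neighbourhood of some $z_0\in M$. For all $z\in M$ near $z_0$, the sets $B$ and $2z-B$ then meet, and convexity gives $z\in B$.

Suppose $H$ is cs-closed and $M\setminus H$ has empty interior. Then $M\cap H$ is dense in $M$. Given $y\in M$, we can choose successively $z_n\in M\cap H$ with $q_n\big(\sum_{k\le n}2^{-k}(z_k-y)\big)\le1/n$. Thus $y=\sum_n2^{-n}z_n\in H$. This gives $M\subset H$, a contradiction, and the claim is proved.

By the claim there are $z^*\in Z^*$, nonconstant on $M$, and $\kappa\in\mathbb R$, such that $z^*\le\kappa$ on $M\cap H$ and $z^*\ge\kappa$ on $M\setminus H$. Hence the points of $M$ where $z^*<\kappa$ belong to $H$, and those where $z^*>\kappa$ do not.

Start with $M_0:=Z$. As long as $M_\xi$ meets both $H$ and its complement, choose $(z^*_\xi,\kappa_\xi)$ in this way and put $M_{\xi+1}:=M_\xi\cap\{z^*_\xi=\kappa_\xi\}$. Take intersections at limit ordinals. We reach a set $M_\tau$ that is contained in $H$ or disjoint from it. With $\Lambda:=(z^*_\xi,-\kappa_\xi)_{\xi<\tau}$, the set $H$ equals $\{z\mid\Lambda(z,1)\preceq0\}$ in the first case and $\{z\mid\Lambda(z,1)\prec0\}$ in the second. □

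**Theorem 3.5.** *For nonempty subsets $A,B$ of a Fréchet space $Z$, the following are equivalent.*

(a) *There are no $a_n\in A$, $b_n\in B$ and $t_n\ge0$, not all zero, with $\sum_nt_n(a_n-b_n)=0$.*

(b) *There is a flag with $\Lambda(a-b)\prec0$ for all $a\in A$ and $b\in B$.*

(c) *Some lexicographic halfspace contains $A$ and misses $B$.*

(d) *Some Borel hemispace contains $A$ and misses $B$.*

(e) *Some cs-closed hemispace contains $A$ and misses $B$.*

**Proof.** Statements (c), (d) and (e) are equivalent by Lemma 3.1 and Proposition 3.4. Lemma 3.1(i) gives (b)⇒(a).

(a)⇒(b). Let $S:=A-B$. If $z\in S\cap L(S)$, then $-z\in\sigma(S)$. Adding the term $z$ to a series for $-z$ contradicts (a). Hence $S\cap L(S)=\emptyset$, and the flag of Theorem 3.3 with kernel $L(S)$ satisfies (b).

(b)⇒(c). Write $\Lambda=(z^*_\xi)_{\xi<\theta}$. We choose real numbers $\kappa_\xi$ recursively, putting
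$$M_\xi:=\{z\mid\langle z,z^*_\eta\rangle=\kappa_\eta\text{ for all }\eta<\xi\}.$$
Suppose $M_\xi$ meets both $A$ and $B$. By (b), $\xi<\theta$ and $\langle a,z^*_\xi\rangle\le\langle b,z^*_\xi\rangle$ for $a\in A\cap M_\xi$ and $b\in B\cap M_\xi$. Choose $\kappa_\xi$ between these two sets of values.

The recursion stops at some $\tau\le\theta$ for which $M_\tau$ misses $A$ or $B$. Let $\Lambda':=(z^*_\xi,-\kappa_\xi)_{\xi<\tau}$. If $M_\tau$ misses $A$, take $\{z\mid\Lambda'(z,1)\prec0\}$. Otherwise take $\{z\mid\Lambda'(z,1)\preceq0\}$.

(c)⇒(b). Let $\Lambda'$ define the halfspace. For $a\in A$ and $b\in B$ we have $\Lambda'(a,1)\preceq0$ and $\Lambda'(-b,-1)\preceq0$, and one of these relations is strict. Thus $\Lambda'(a-b,0)\prec0$. □

Let us call a set $C$ *strongly cs-closed* if $y\in C$ whenever $\sum_nt_n(z_n-y)=0$, with $z_n\in C$ and $t_n\ge0$ not all zero. Restricting this requirement to $\sum_n t_n<\infty$ gives ordinary cs-closedness. Taking $B=\{y\}$ in Theorem 3.5, we obtain the following.

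**Corollary 3.6.** *A subset of a Fréchet space is an intersection of Borel hemispaces, or equivalently of lexicographic halfspaces, if and only if it is strongly cs-closed.*

In particular,
$$\text{e-convex}\ \Longrightarrow\ \text{strongly cs-closed}\ \Longrightarrow\ \text{cs-closed}.$$
The lexicographic halfplane $\{x<0\}\cup\{x=0,\ y<0\}$ shows that the first implication is strict. So is the second.

**Example 3.7.** The set $C:=\{z\in\ell_2\mid z\ge0,\ \sum_kz(k)=+\infty\}$ is cs-closed, and it is dense in the positive cone. Let $y:=(2^{-k})_k\notin C$. The closure of $\operatorname{cone}(C-y)$ contains the coordinate vectors and their opposites, so $\sigma(C-y)=\ell_2$ by Lemma 3.2. In particular $y-z\in\sigma(C-y)$ for $z\in C$, and $C$ is not strongly cs-closed.

Nevertheless, cs-closed sets also arise from strict affine inequalities, provided that each inequality need only be defined on the set obtained so far.

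For a nonempty convex set $G\subset Z$, let $\mathcal A(G)$ consist of the functions $h:G\to\mathbb R\cup\{+\infty\}$ with these two properties:

- $h(\lambda y+(1-\lambda)z)=\lambda h(y)+(1-\lambda)h(z)$ for $y,z\in G$ and $0<\lambda<1$;
- $h\ge-\beta(1+q_m)$ for some $\beta\ge0$ and some $m$.

For $\emptyset\ne C\subset G$, define the *relative e-convex hull*
$$\operatorname{eco}_GC:=\{z\in G\mid h(z)>0\text{ for all }h\in\mathcal A(G)\text{ with }h>0\text{ on }C\}.$$
The members of $\mathcal A(Z)$ are the continuous affine functions and the constant $+\infty$. So $\operatorname{eco}_ZC$ is the usual e-convex hull.

**Theorem 3.8.** *Let $C\subset Z$ be nonempty and convex. Put $G_0:=Z$ and $G_{\xi+1}:=\operatorname{eco}_{G_\xi}C$, and take intersections at limit ordinals. This sequence stabilizes at the smallest cs-closed set containing $C$.*

**Proof.** We first show that $\{h>0\}$ is cs-closed whenever $G$ is cs-closed and $h\in\mathcal A(G)$. Let $z=\sum\lambda_nz_n$ be a convex series in $\{h>0\}$. This set is convex, so we may assume that all $\lambda_n>0$. Write the tail after the $N$-th term as $\varepsilon_Nw_N$, where $\varepsilon_N:=\sum_{n>N}\lambda_n$ and $w_N\in G$. Then
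$$h(z)\ge\lambda_1h(z_1)-\beta\big(\varepsilon_N+q_m(\varepsilon_Nw_N)\big).$$
Letting $N\to\infty$ gives $h(z)>0$.

Hence all $G_\xi$ are cs-closed and contain $C$. They stabilize at a set $G$ with $\operatorname{eco}_GC=G$. We claim that
$$\widehat G\subset\widehat C+(\widehat G\cap U)\tag{1}$$
for every set $U=\{(z,t)\mid q_m(z)+|t|<\varepsilon\}$ with $\varepsilon>0$.

Otherwise, after scaling, some $y=(y_0,1)\in\widehat G$ lies outside the right-hand side for some such $U$. Consider the cone
$$F:=\{k\in\widehat G\mid ty-k\in\widehat G\text{ for some }t>0\}.$$
A sum of two elements of $\widehat G$ lies in $F$ exactly when both do, and $y$ is an algebraic interior point of $F$ in the space $F-F$. For small $\delta\in\,]0,1[$, the point $\delta y$ is therefore an algebraic interior point of the convex set
$$W:=(\widehat C\cap F)+(F\cap U),$$
while $y\notin W$.

Algebraic separation gives a linear functional $\varphi$ on $F-F$ with $\varphi(y)\le\inf_W\varphi$ and $\varphi(y)<\varphi(\delta y)$. Hence $\varphi(y)<0$, $\varphi\ge0$ on the cone $\widehat C\cap F$, and $\varphi$ is bounded below on $F\cap U$.

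We now use a standard device for functionals on cones (cf. [6]). Put $h(z):=\varphi(z,1)-\varphi(y)$ if $(z,1)\in F$, and $h(z):=+\infty$ elsewhere on $G$. Then $h\in\mathcal A(G)$, $h>0$ on $C$ and $h(y_0)=0$. This contradicts $\operatorname{eco}_GC=G$ and proves (1).

Let $z\in G$. Apply (1) to $(z,1)$ and then to the successive remainders, with $m=n$ and $\varepsilon=1/n$ at step $n$. This writes $(z,1)$ as the sum of a series in $\widehat C$. Thus $z$ is the sum of a convex series in $C$, and it belongs to every cs-closed set containing $C$. □

## 4. Interior point regularity conditions

From now on $\Theta$ is a Fréchet space. For $u^*\in\Theta^*$ and a flag $\Lambda$ on $\Theta$, consider the coupling

$$c_\ell(u,(u^*,\Lambda)):=\begin{cases}-\infty&\text{if }\Lambda u\prec0,\\ \langle u,u^*\rangle&\text{if }u\in\ker\Lambda,\\ +\infty&\text{if }\Lambda u\succ0.\end{cases}$$

By Lemma 3.1, it is Borel and extended affine in $u$. As in [5], undefined sums of infinities are read as $-\infty$.

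Generalized conjugation gives the dual objective $-\sup_u\{c_\ell(u,(u^*,\Lambda))-p(u)\}$. It equals $-\infty$ unless $\Lambda u\preceq0$ on $D$. We thus obtain the *lexicographic dual problem*

$$(GD_\ell)\qquad\begin{array}{ll}\operatorname{Sup}&\inf\{\Phi(x,u)-\langle u,u^*\rangle\mid x\in X,\ u\in\ker\Lambda\}\\[2pt] \text{s.t.}&u^*\in\Theta^*,\quad\Lambda u\preceq0\text{ for all }u\in D.\end{array}$$

The empty flag gives $(GD)$. The coupling of [5] majorizes the bilinear one and contains it as a special case. Hence
$$v(GD_c)=v(GD)\le v(GD_\ell)\le v(GP).$$

By Theorem 3.3 there is a feasible flag $\Lambda_D$ with kernel $L(D)$, and every feasible flag has a kernel at least as large. Replacing a flag by $\Lambda_D$ never decreases the objective. So $(GD_\ell)$ has the same value as
$$\operatorname*{Sup}_{u^*\in\Theta^*}\ \inf_{u\in L(D)}\{p(u)-\langle u,u^*\rangle\},\tag{2}$$
and one problem is solvable exactly when the other is.

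Continuing the numbering of [5], we introduce the condition

(C7) $L(D)\subset\operatorname{cone}D$.

It asks that $u\in\operatorname{cone}D$ whenever both $u$ and $-u$ are sums of series of nonnegative multiples of feasible perturbations.

**Theorem 4.1.** *Let $X,\Theta$ be Fréchet spaces, let $\Phi$ be proper and cs-closed (for instance, proper and e-convex), and let $0\in D$.*

(i) *If (C7) holds, then strong duality holds for $(GP)$ and $(GD_\ell)$.*

(ii) *If (C7) fails, there are a Fréchet space $X'$ and a proper lsc convex perturbation function on $X'\times\Theta$, with the same set $D$ and optimal value $0$, for which this strong duality fails.*

**Proof.** Put $L:=L(D)$. Since $D$ is convex and contains $0$,
$$Y:=L\cap\operatorname{cone}D=\operatorname{cone}(D\cap L).$$
This cone is dense in $L$ by Theorem 3.3, and (C7) says that $Y=L$.

(i) The case $p(0)=-\infty$ is trivial. Otherwise apply Theorem 2.1 to the restriction of $\Phi$ to $X\times L$, extend the resulting functional continuously to $\Theta$, and use (2).

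(ii) Let $K:=\widehat{\operatorname{epi}\Phi}$. It is a cs-closed cone, whose elements we write as $(x,u,r,t)$. We distinguish two cases.

*Case 1: $Y$ is not a subspace.* Choose $u_0\in D\cap L$ with $-u_0\notin\operatorname{cone}D$. Apply Lemma 2.2 to
$$C:=K\cap\{t\le1\},\qquad g:=u+(1-t)u_0,\qquad\rho:=t-1.$$
The resulting value function $\tilde p$ has domain $D$, is nonpositive there, and satisfies $\tilde p(u_0)=-1$. Also $\tilde p(0)=0$, because $g=0$ with $t<1$ would give $-u_0\in\operatorname{cone}D$.

By (2), strong duality would give $u^*\in\Theta^*$ with $u^*\le\tilde p$ on $L$. Then $u^*\le0$ on the dense cone $Y$, so $u^*=0$ on $L$. This contradicts $\langle u_0,u^*\rangle\le-1$.

*Case 2: $Y$ is a proper dense subspace of $L$.* Let $\pi$ be the projection onto $\Theta$ and $K_L:=K\cap\pi^{-1}(L)$, so that $\pi(K_L)=Y$. Take increasing seminorms $q_n$ defining the topology of $X\times\Theta\times\mathbb R^2$, and put
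$$B_n:=\pi\big(K_L\cap\{q_n\le2^{-n}\}\big),\qquad V_n:=B_n-B_n.$$
The sets $V_n$ are absolutely convex and absorbing in $Y$, and $2V_{n+1}\subset V_n$. They define a metrizable locally convex topology $\mathcal T$ on $Y$, finer than the one induced by $\Theta$.

Suppose these topologies were equal. Any $w\in L$ would be the limit of a sequence $y_n\in Y$ with $y_{n+1}-y_n=\pi k_n-\pi k_n'$, where $k_n,k'_n\in K_L\cap\{q_n\le2^{-n}\}$. The series $\sum k_n$ and $\sum k'_n$ converge to points of $K_L$. Hence $w\in Y$, contrary to $Y\ne L$.

Metrizable locally convex topologies are Mackey topologies, so the two topologies have different duals. Let $\varphi$ be a $\mathcal T$-continuous linear functional on $Y$ that is discontinuous for the topology of $\Theta$. Note that $\varphi(\pi k_j)\to0$ whenever $k_j\in K_L$ and $k_j\to0$. Define
$$C:=\{(x,u,r,s)\in\operatorname{epi}\Phi\times\mathbb R\mid u\notin L\ \text{ or }\ s=\varphi(u)\}.$$

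To see that $C$ is cs-closed, consider a convergent convex series in $C$ with positive weights $\lambda_n$ and sum $(x,u,r,s)$. Then $(x,u,r)\in\operatorname{epi}\Phi$. If $u\in L$, Lemma 3.1(i) applied to $\Lambda_D$ shows that every $u_n$ lies in $L$. The tails of $\sum\lambda_n(x_n,u_n,r_n,1)$ then belong to $K_L$ and tend to zero. Hence $\varphi(u)=\sum\lambda_n\varphi(u_n)=s$, as required.

Apply Lemma 2.2 with $g:=u$ and $\rho:=s$. The value function $\tilde p$ has domain $D$ and equals $\varphi$ on $D\cap L$. Strong duality would give $u^*\in\Theta^*$ with $u^*\le\varphi$ on the subspace $Y$. Then $u^*=\varphi$ on $Y$, a contradiction. □

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, strong duality holds for $(GP)$ and $(GD_\ell)$ whenever $\operatorname{cone}D$ is cs-closed. This is the case if $\operatorname{cone}D$ is closed, e-convex or finite-dimensional, or if it contains a closed subspace of finite codimension.*

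**Proof.** If the cone is cs-closed, then $L(D)\subset\sigma(D)=\operatorname{cone}D$. In the last listed case, the cone is the preimage of a finite-dimensional convex cone under a quotient map. □

This contains both (C4) and finite-dimensional facial reduction. Under (C4), one has $D\subset L(D)$, and (2) is just $(GD)$.

## 5. Closedness-type regularity conditions

In this section $\Phi$ is an arbitrary function. Let
$$E:=\operatorname{Pr}_{\Theta\times\mathbb R}(\operatorname{epi}\Phi).$$

**Theorem 5.1.** *Let $\Theta$ be a Fréchet space and $\gamma\in\mathbb R$. The following are equivalent.*

(a) *$(GD_\ell)$ has a feasible point with objective value at least $\gamma$.*

(b) *There is a Borel extended affine function $a:\Theta\to\overline{\mathbb R}$ with $a\le p$ and $a(0)\ge\gamma$.*

(c) *$(0,-1)\notin\sigma(E-(0,\gamma))$.*

**Proof.** (a)⇒(b). If $(u^*,\Lambda)$ is such a point, take $a:=\gamma+c_\ell(\cdot,(u^*,\Lambda))$.

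(b)⇒(c). Suppose that $\sum t_n(u_n,r_n-\gamma)=(0,-1)$ with $(u_n,r_n)\in E$ and $t_n\ge0$. Choose $\varepsilon_n>0$ with $\sum t_n\varepsilon_n=1$. Then
$$\sum_nt_n\big((u_n,r_n+\varepsilon_n)-(0,\gamma)\big)=0.\tag{3}$$
The Borel hemispace $\{(u,r)\mid r>a(u)\}$ contains every point $(u_n,r_n+\varepsilon_n)$ and misses $(0,\gamma)$. This contradicts Theorem 3.5.

(c)⇒(a). Let $L:=L(D)$ and $S:=(E-(0,\gamma))\cap(L\times\mathbb R)$. If $S$ is empty, the objective in (2) is $+\infty$ and we are done.

Otherwise, (c) and Lemma 3.2 show that $\operatorname{cone}S$ is not dense in $L\times\mathbb R$. So there is a nonzero $(w^*,\beta)\in L^*\times\mathbb R$ with
$$\langle u,w^*\rangle+\beta(r-\gamma)\ge0\qquad\text{for all }(u,r)\in E\text{ with }u\in L.$$
Letting $r\to+\infty$ gives $\beta\ge0$. If $\beta=0$, then $w^*$ is nonnegative on $\operatorname{cone}(D\cap L)$, which is dense in $L$. This forces $w^*=0$, which is impossible.

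Hence $\beta>0$. For any continuous linear extension $u^*$ of $-w^*/\beta$, the point $(u^*,\Lambda_D)$ has objective value at least $\gamma$. □

For $v(GP)\in\mathbb R$, this suggests the condition

(C8) $(0,-1)\notin\sigma\big(E-(0,v(GP))\big)$.

In words, no series of feasible perturbations with nonnegative weights can sum to zero while producing a negative total excess cost.

**Corollary 5.2.** *Let $\Theta$ be a Fréchet space.*

(i) *$v(GD_\ell)=\sup\{\gamma\in\mathbb R\mid(0,-1)\notin\sigma(E-(0,\gamma))\}$.*

(ii) *If $v(GP)\in\mathbb R$, strong duality holds for $(GP)$ and $(GD_\ell)$ if and only if (C8) holds.*

(iii) *Let $k:\Theta\times W\to\overline{\mathbb R}$ be a coupling, with $W$ any set, whose sections $k(\cdot,w)$ are Borel and extended affine. Put $p^k(w):=\sup_u\{k(u,w)-p(u)\}$. Then the dual problem*
$$\operatorname*{Sup}_{w\in W}\ \{k(0,w)-p^k(w)\}$$
*has value at most $v(GD_\ell)$. If $v(GP)\in\mathbb R$ and this problem satisfies strong duality, so does $(GD_\ell)$.*

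**Proof.** Parts (i) and (ii) follow at once from Theorem 5.1.

For (iii), the function $a:=k(\cdot,w)-p^k(w)$ minorizes $p$, and $a(0)$ is the objective value at $w$. If $p^k(w)>-\infty$, then $a$ is clearly Borel and extended affine. If $p^k(w)=-\infty$, then $a$ equals $-\infty$ on the Borel hemispace $\{k(\cdot,w)=-\infty\}$ and $+\infty$ elsewhere, so the same is true. Now apply (b)⇒(a) to every real $\gamma\le a(0)$. □

To compare this with the classical situation, let $v(GP)\in\mathbb R$ and $S:=E-(0,v(GP))$. Then
$$\operatorname{cone}S\subset\sigma(S)\subset\operatorname{cl}\operatorname{cone}S.$$
Convexity of $\Phi$ excludes $(0,-1)$ from the first set. Strong duality for $(GD)$ or $(GD_c)$ is equivalent to its exclusion from the third. Lexicographic strong duality is equivalent to its exclusion from the second.

We also obtain a theorem of Fenchel–Moreau type.

**Corollary 5.3.** *A function $f:\Theta\to\overline{\mathbb R}$ on a Fréchet space is a pointwise supremum of Borel extended affine functions if and only if $\operatorname{epi}f$ is strongly cs-closed.*

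**Proof.** Necessity follows from Corollary 3.6. Conversely, let $\gamma<f(u_0)$ be real, and apply Theorem 5.1 to $\Phi(x,u):=f(u_0+u)$. If (c) failed, relation (3) would give $(u_0,\gamma)\in\operatorname{epi}f$. So $f$ has a Borel extended affine minorant whose value at $u_0$ is at least $\gamma$. □

## 6. Regularity conditions for Fenchel duality

Let $X$ be a Fréchet space, $f$ a proper e-convex function on $X$, and $A\subset X$ an e-convex set. Assume that there is a point $x_0\in\operatorname{dom}f\cap A$, and consider
$$(P)\qquad\operatorname{Inf}\ f(x)\quad\text{s.t. }x\in A.$$
We denote by $\delta_A$ the indicator function of $A$. The perturbation function $\Phi(x,u):=f(x+u)+\delta_A(x)$ is proper and e-convex [5, Prop. 6.1]. For this function,
$$D=\operatorname{dom}f-A,\qquad E=\operatorname{epi}f-(A\times\{0\}).$$
Define the closed affine subspace $M:=x_0+L(\operatorname{dom}f-A)$.

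**Theorem 6.1.** *In this setting the following hold.*

(i) *Problem (2) is the Fenchel dual*
$$(D_\ell)\qquad\operatorname*{Sup}_{u^*\in X^*}\ \{-(f+\delta_M)^*(u^*)-\delta^*_{A\cap M}(-u^*)\}.$$

(ii) *For $\gamma\in\mathbb R$, some $u^*$ has objective value at least $\gamma$ in $(D_\ell)$ if and only if there is a Borel extended affine function $a$ on $X$ with $a\le f$ and $a\ge\gamma$ on $A$.*

(iii) *If (C7) holds, in particular if $\operatorname{cone}(\operatorname{dom}f-A)$ is cs-closed, then for every $x^*\in X^*$,*
$$(f+\delta_A)^*(x^*)=\min_{u^*\in X^*}\{(f+\delta_M)^*(u^*)+\delta^*_{A\cap M}(x^*-u^*)\}.$$

**Proof.** (i) For $y\in\operatorname{dom}f$ and $x\in A$, both $y-x_0$ and $x_0-x$ belong to $D$. Therefore
$$\Lambda_D(y-x_0)\preceq0,\qquad\Lambda_D(x_0-x)\preceq0.\tag{4}$$
By Lemma 3.1(i), $y-x\in L(D)$ if and only if $x,y\in M$. The infimum in (2) thus splits into an infimum over $y\in M$ and one over $x\in A\cap M$.

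(ii) Given such a $u^*$, the number $(f+\delta_M)^*(u^*)$ is finite. By (4), the function
$$a(z):=c_\ell(z-x_0,(u^*,\Lambda_D))+\langle x_0,u^*\rangle-(f+\delta_M)^*(u^*)$$
has the required properties.

Conversely, the strict epigraph of $a$ is a Borel hemispace that contains the strict epigraph of $f$ and misses $A\times\{\gamma\}$. If condition (c) of Theorem 5.1 failed, relation (3) would contradict Theorem 3.5 for these two sets. So (c) holds, and Theorem 5.1 and part (i) give $u^*$.

(iii) The function $\Phi(x,u)-\langle x,x^*\rangle$ is proper and e-convex, and it has the same set $D$. Apply Theorem 4.1(i) and split the infimum as in part (i). □

For proper e-convex perturbation functions on Fréchet spaces with finite optimal value, we have shown that
$$\text{(C4)}\Longrightarrow\text{(C7)}\Longrightarrow\text{(C8)}.$$
Neither implication can be reversed. Our first example also shows that flags of every length are needed.

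**Example 6.2.** Fix an ordinal $\theta\ge1$ and let $\Theta:=\ell_2(\theta)$. Let $N$ be the set of nonzero vectors whose first nonzero coordinate is negative. By Lemma 3.1(i), the set $(N\times\mathbb R)\cup\{(0,0)\}$ is cs-closed. Lemma 2.2 then gives a proper lsc convex perturbation function with
$$p(0)=0,\qquad p=-\infty\text{ on }N,\qquad p=+\infty\text{ elsewhere}.$$
The cone $D=N\cup\{0\}$ is cs-closed and is not a subspace. So (C7) holds and (C4) fails. The coordinate flag, of length $\theta$, together with $u^*=0$ solves $(GD_\ell)$.

Let $(v^*_\xi)_{\xi<\tau}$ be a feasible flag with $\tau<\theta$. Put $Z_\xi:=\{u\mid u_\eta=0\text{ for all }\eta<\xi\}$. We show by induction that $v^*_\xi$ vanishes on $Z_{\xi+1}$. The earlier functionals vanish on $Z_\xi$, so $v^*_\xi$ is nonpositive on $-e_\xi+Z_{\xi+1}\subset D\cap Z_\xi$. This forces it to vanish on $Z_{\xi+1}$.

The kernel of the flag therefore contains $-e_\tau\in N$, and the dual objective is $-\infty$. In particular $v(GD_c)=-\infty$, whereas $v(GD_\ell)=v(GP)=0$.

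**Example 6.3.** In $X:=\ell_2\times\ell_2$, consider the closed subspaces
$$A:=\ell_2\times\{0\},\qquad B:=\{(x,y)\mid y_k=x_k/k\text{ for all }k\ge1\}.$$
Let $f:=\delta_B$. Then $D=B-A$ is a proper dense subspace. By Lemma 3.2, $L(D)=X$, so (C7) fails. The multiplier $u^*=0$ gives strong duality, so (C8) holds.

The last example shows that (C8) can fail for lsc convex data in a Hilbert space.

**Example 6.4.** With the same $A$ and $B$, let $f(x,y):=\sum_kx_k/k+\delta_B(x,y)$. The only feasible point is $0$, so $v(P)=0$. On the dense subspace $D$, the value function is $p(x,y)=\sum_ky_k$. This functional is linear and discontinuous, so it has no continuous affine minorant.

Since $L(D)=X$, formula (2) gives $v(D_\ell)=-\infty$. By Corollary 5.2(iii) and Theorem 6.1(ii), no Borel extended affine multiplier on $X$ provides any finite lower bound for this problem.
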